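# Universally Efficient Adaptive Experimental Design for Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments can estimate the *average treatment effect* (ATE) with the variance of the best covariate-dependent assignment policy. Existing guarantees of this kind assume that the outcome regressions and the policy are estimated well enough, or restrict them to a given function class. We determine when such assumptions can be dropped. We construct one design whose estimator is unbiased, asymptotically normal, and efficient for every measurable outcome model with slightly more than two moments. It needs neither smoothness nor overlap, and the covariates may be dependent and nonstationary. The covariate process is only required to visit $o(T)$ cells of every countable partition in expectation. Even when the outcomes change arbitrarily over time, the design matches the mean squared error of every measurable oracle. We also prove two converses. If the covariate condition fails, no procedure is efficient for all bounded outcome models. With independent covariates, no procedure is efficient for all models with finite variance.

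## 1 Introduction

The number of subjects needed to estimate an ATE is proportional to the variance of the estimator. This variance is smallest under the *Neyman allocation*, which assigns each treatment in proportion to the conditional standard deviation of its outcome. These standard deviations are unknown, so an *adaptive experimental design* learns them during the experiment.

Kato et al. (2020, Theorem 1) proved that the adaptive augmented inverse probability weighting (A2IPW) estimator is asymptotically normal, and that it attains the smallest variance when the policy converges to the Neyman allocation. They assume independent and identically distributed (i.i.d.) subjects, bounded outcomes, assignment probabilities bounded away from zero, and pointwise convergence of both the regression estimator and the policy. However, the last assumption is about the success of the design itself, and the first excludes populations that drift during recruitment.

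This paper gives a design that needs none of these four assumptions. The main difficulty is that measurable functions cannot be learned at any guaranteed rate. Efficiency may require assignment probabilities that tend to zero, and small probabilities magnify estimation errors. We therefore cannot tune the smallest probability to the speed of learning. We use the following observation instead: as long as the variance of the estimator stays bounded, the outcomes of a rarely assigned treatment must be predictable on average, so they can be imputed.

Our contributions are as follows.

(i) We attain the efficiency bound under a visit condition on the covariates and an arbitrarily weak, prespecified strengthening of finite variance (Theorem 1). With a fixed lower bound on the assignment probabilities, finite variance suffices in the i.i.d. case (Corollary 1).

(ii) We prove vanishing regret against all measurable oracles without any model for the outcomes (Theorem 2).

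(iii) We show that neither condition in (i) can be removed, whatever design and estimator are used (Theorems 3 and 4).

**Organization of this Paper:** Section 2 gives the setting and related work. Section 3 states the guarantees and Section 4 the converses. Section 5 defines the design. All proofs are in the appendices.

## 2 Problem Setting

### 2.1 Data Generating Process

Subject $t$ has a covariate $X_t$ in a separable metric space $\mathcal X$ and real potential outcomes $\mathbf Y_t=(Y_t(0),Y_t(1))$. The sequence of subjects has an arbitrary joint law that does not depend on the assignments. Write $\mathbf X=(X_t)_{t\ge1}$.

After seeing $X_t$ and the history $\Omega_{t-1}=(X_s,A_s,Y_s)_{s<t}$, the experimenter chooses $\pi_t(1)=1-\pi_t(0)$. She draws $A_t\sim\mathrm{Bernoulli}(\pi_t(1))$ with fresh randomness and observes $Y_t=Y_t(A_t)$.

For a countable Borel partition $\mathcal C$ of $\mathcal X$, let $K_T(\mathcal C)$ be the number of cells containing at least one of $X_1,\dots,X_T$.

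**Assumption 1** (Sublinear Visits)**.** For every such partition, $\mathbb E[K_T(\mathcal C)]=o(T)$.

**Remark 1** (Examples)**.** The count $K_T$ is at most $i$ plus the number of subjects outside the first $i$ cells. Hence Assumption 1 holds whenever $\mathbb P(X_t\in B)\le\mu(B)$ for all $t$ and $B$, for some finite measure $\mu$. This covers i.i.d. covariates, all stationary processes, and drift with bounded density ratios, under any dependence. It also holds if the expected number of distinct covariate values is $o(T)$. It fails for a deterministic sequence of distinct points.

Our design has one input, a nonincreasing sequence $(\varepsilon_M)_{M\ge2}$ with $1/M\le\varepsilon_M\le1/2$. Let $\varepsilon=\lim_M\varepsilon_M$. All assignment probabilities will lie in $[\varepsilon,1-\varepsilon]$, so $\varepsilon=0$ is the unconstrained case. Define

$$\tau(M)=\sup_{T\ge1}\frac1T\sum_{t=1}^T\sum_{k=0}^1\mathbb E\big[Y_t(k)^2\,\mathbb 1[|Y_t(k)|>M]\big].$$

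**Assumption 2** (Tails)**.** As $M\to\infty$, $\tau(M)/\varepsilon_M\to0$.

**Remark 2** (Choice of $\varepsilon_M$)**.** If $\varepsilon>0$, Assumption 2 is uniform integrability of the squared outcomes on average. For i.i.d. subjects, this is finite variance.

For $\varepsilon=0$, take any nondecreasing unbounded function $L\ge1$, such as an iterated logarithm, and set $\varepsilon_M=\min\{1/2,\max(1/M,L(M)^{-1/2})\}$. Then $\tau(M)=O(1/L(M))$, and Assumption 2 holds, whenever

$$\sup_T\frac1T\sum_{t=1}^T\sum_{k=0}^1\mathbb E\big[Y_t(k)^2L(|Y_t(k)|)\big]<\infty. \tag{1}$$

The next assumption is needed for asymptotic normality, but not for the regret bound.

**Assumption 3** (Invariant Outcome Model)**.** Given $\mathbf X$, the vectors $\mathbf Y_t$ are independent, and $Y_t(k)$ has law $Q(\cdot\mid k,X_t)$ for a Markov kernel $Q$.

We say *i.i.d. model* when Assumption 3 holds and the $X_t$ are i.i.d.

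### 2.2 Average Treatment Effect Estimation

Under Assumption 3, let $f^*(k,x)$ and $v^*(k,x)$ be the mean and variance of $Q(\cdot\mid k,x)$, and let $\theta_0(x)=f^*(1,x)-f^*(0,x)$. In an i.i.d. model, the target is $\theta_0=\mathbb E[\theta_0(X_1)]$. Without a fixed population, the target is the effect on the enrolled subjects:

$$\theta_T^X=\frac1T\sum_{t=1}^T\theta_0(X_t)\qquad\text{or}\qquad\theta_T^Y=\frac1T\sum_{t=1}^T\big(Y_t(1)-Y_t(0)\big).$$

**Notations:** We write $[y]_M$ for the projection of $y$ onto $[-M,M]$, applied coordinatewise to vectors, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

### 2.3 Existing Estimators

For an assignment probability $p$, put $p_1=p$ and $p_0=1-p$. The augmented inverse probability weighting (AIPW) score with regression values $f_0,f_1$ satisfies

$$(2A-1)\frac{Y-f_A}{p_A}+f_1-f_0=(2A-1)\frac{Y-c}{p_A},\qquad c=p_0f_1+p_1f_0. \tag{2}$$

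This reduction to a single offset $c$ is well known; see, for example, Wu & Gagnon-Bartsch (2018). We call $d=(p,c)$ a *decision*. Given potential outcomes $y=(y_0,y_1)$, the score has mean $y_1-y_0$ and second moment

$$\ell(d;y)=\frac{(y_1-c)^2}{p_1}+\frac{(y_0-c)^2}{p_0},$$

which is jointly convex in $(p,c)$.

### 2.4 Semiparametric Efficiency

Let

$$u_\varepsilon(x)=\inf\left\{\frac{v^*(1,x)}{p}+\frac{v^*(0,x)}{1-p}:\ p\in[\varepsilon,1-\varepsilon],\ 0<p<1\right\}.$$

In particular, $u_0(x)=\big(\sqrt{v^*(1,x)}+\sqrt{v^*(0,x)}\big)^2$. The benchmarks for $\theta_T^X$ and $\theta_0$ are

$$V_T(\varepsilon)=\frac1T\sum_{t=1}^Tu_\varepsilon(X_t),\qquad\sigma^2(\varepsilon)=\mathbb E[u_\varepsilon(X_1)]+\mathrm{Var}\big(\theta_0(X_1)\big).$$

These are the smallest normalized variances available to an AIPW oracle that knows $Q$. In i.i.d. models, $\sigma^2(0)$ is the minimized semiparametric bound of Hahn et al. (2011). It remains the efficiency bound when all adaptive designs are allowed (Armstrong, 2022; Li & Simchi-Levi, 2026).

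### 2.5 Related Work

**Adaptive Experimental Design:** Cook et al. (2024) extend the theorem of Kato et al. (2020) to unbounded outcomes and a vanishing truncation of the policy. They assume that the nuisance estimators converge at a speed tied to the truncation level. Li et al. (2024) avoid an overlap condition, but assume regression oracles for given classes of mean and variance functions. Li & Simchi-Levi (2026) treat general estimands under positivity. All of these works have i.i.d. subjects.

Rafi (2023) obtains efficiency without smoothness for stratified designs with prescribed treatment proportions. There the allocation is not learned and is bounded away from zero.

**Arbitrary Outcome Sequences:** Dai et al. (2023) treat Neyman allocation as online minimization of the variance and compete with the best constant probability. Noarov et al. (2025) extend this to finitely many covariate groups, and Chen et al. (2025) to linear regression adjustment. These papers give explicit rates. Theorem 2 gives no rate, but its comparators are all measurable policies and regressions.

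**Universal Learning:** The question of which processes allow every measurable function to be learned, and whether one rule works for all of them, is due to Hanneke (2021). Assumption 1 is the in-expectation form of his visit condition. Blanchard (2022) proved that it characterizes weak universal online learning with bounded loss.

Steps 1 and 2 of Appendix C adapt three ideas from this literature:

- approximation by a countable family (Hanneke, 2021);
- removal of repeated covariates (Blanchard et al., 2023a);
- aggregation over sparse corrections of a predictor (Hanneke, 2022).

Blanchard et al. (2023a) obtain a universal rule for contextual bandits with time-invariant rewards. Their theorem does not give ours, since the variance is unbounded in the assignment probability. For rewards that change over time, Blanchard et al. (2023b) show, in an almost-sure formulation, that no single bandit rule works on all learnable processes. Theorem 2 shows that variance minimization does admit such a rule.

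**Other Related Work:** Exponential weighting of inverse-probability loss estimates follows Auer et al. (2002). Our converses use the almost-everywhere argument of Bahadur (1964) and rare outliers in the manner of Bahadur & Savage (1956).

## 3 Universally Efficient ATE Estimation

### 3.1 Adaptive Estimator

Our design, *Universal Neyman Allocation* (UNA), is defined in Section 5. It does not use the horizon $T$ or the law of the subjects. In period $t$ it computes a decision $d_t=(\pi_t(1),c_t)$ from $(X_t,\Omega_{t-1})$. We report

$$\hat\theta_T=\frac1T\sum_{t=1}^Th_t,\qquad h_t=(2A_t-1)\frac{Y_t-c_t}{\pi_t(A_t)},\qquad\hat\sigma_T^2=\frac1T\sum_{t=1}^T(h_t-\hat\theta_T)^2.$$

By (2), this is the A2IPW estimator with both regression values equal to $c_t$.

### 3.2 Asymptotic Distribution

**Theorem 1** (Asymptotic Distribution under UNA)**.** *Under Assumptions 1–3, $\mathbb E[\hat\theta_T\mid\mathbf X]=\theta_T^X$ for every $T$, and the following hold.*

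*(i) $T\,\mathbb E[(\hat\theta_T-\theta_T^X)^2\mid\mathbf X]-V_T(\varepsilon)\to0$ in $L^1$.*

*(ii) If $1/V_T(\varepsilon)$ is bounded in probability, then*
$$\sqrt{T/V_T(\varepsilon)}\,\big(\hat\theta_T-\theta_T^X\big)\xrightarrow{d}\mathcal N(0,1).$$

*(iii) $\hat\sigma_T^2=V_T(\varepsilon)+\frac1T\sum_{t\le T}(\theta_0(X_t)-\theta_T^X)^2+o_p(1)$.*

The variance $V_T(\varepsilon)$ need not converge. Under the condition in (ii), the usual Wald interval is asymptotically valid for $\theta_T^X$, and it is conservative when effects are heterogeneous.

**Corollary 1** (I.I.D. Subjects)**.** *In every i.i.d. model satisfying Assumption 2,*

$$\sqrt T(\hat\theta_T-\theta_0)\xrightarrow{d}\mathcal N\big(0,\sigma^2(\varepsilon)\big),\qquad T\,\mathbb E[(\hat\theta_T-\theta_0)^2]\to\sigma^2(\varepsilon),\qquad\hat\sigma_T^2\xrightarrow{p}\sigma^2(\varepsilon).$$

Both results are proved in Appendix B.

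**Remark 3** (Comparison)**.** Bounded outcomes satisfy Assumption 2 for every input sequence. Moreover, $\sigma^2(0)$ is at most the variance in Theorem 1 of Kato et al. (2020), whatever the limiting policy there. Corollary 1 thus gives the best case of that theorem with no convergence, boundedness, or overlap hypothesis. Conditional variances may be unbounded or zero.

### 3.3 Regret Bound

Let $\pi:\mathcal X\to[\varepsilon,1-\varepsilon]\cap(0,1)$ and $f:\{0,1\}\times\mathcal X\to\mathbb R$ be measurable. Let $\hat\theta_T^{\pi,f}$ be the AIPW estimator of an oracle that assigns treatment with probability $\pi(X_t)$ and uses the regression $f$. The pair $(\pi,f)$ may depend on the law of the subjects.

**Theorem 2** (Regret Bound of UNA)**.** *Under Assumptions 1 and 2 alone, for every such pair,*

$$\limsup_{T\to\infty}\ T\Big\{\mathbb E\big[(\hat\theta_T-\theta_T^Y)^2\big]-\mathbb E\big[(\hat\theta_T^{\pi,f}-\theta_T^Y)^2\big]\Big\}\le0.$$

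Appendix C contains the proof. The outcomes may have trends or change points, and they may depend on each other and on the entire covariate sequence.

## 4 Necessity of the Assumptions

A *procedure* is any sequential, possibly randomized assignment rule together with any estimator. It may depend on $T$, and the estimator need not be unbiased or regular.

**Theorem 3** (Necessity of Sublinear Visits)**.** *Suppose that $\mathbf X$ violates Assumption 1. For every procedure, even one that sees all of $\mathbf X$ in advance, there is a kernel $Q$ with outcomes in $[-1,1]$ and $\inf_{k,x}v^*(k,x)>0$ under which*
$$\sqrt{T/V_T(0)}\,(\hat\theta_T-\theta_T^X)$$
*does not converge in distribution to $\mathcal N(0,1)$.*

Call an i.i.d. model *finite* if the covariate and the outcomes take finitely many values and all conditional variances are positive.

**Theorem 4** (Insufficiency of Finite Variance)**.** *Let $\mathcal X$ be infinite. Suppose that a procedure satisfies $\sqrt T(\hat\theta_T-\theta_0)\xrightarrow{d}\mathcal N(0,\sigma^2(0))$ in every finite model. Then there are an i.i.d. model with $|f^*|\le1$ and $1/2\le v^*\le2$, and sample sizes $T_j\to\infty$, such that*

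$$\mathbb P\big(\sqrt{T_j}\,|\hat\theta_{T_j}-\theta_0|\ge j\big)\to1.$$

In this model the difference in means under a fair coin is $\sqrt T$-consistent. Exact efficiency on all finite models therefore forces a loss of the $\sqrt T$ rate somewhere else. The proofs are in Appendices D and E.

Combining these theorems with Remark 2, Theorem 1, and Corollary 1 gives two characterizations.

**Corollary 2** (Attainability of the Efficiency Bound)**.** *Let $L\ge1$ be nondecreasing.*

*(a) Let $L$ be unbounded, and fix the law of $\mathbf X$. Consider all kernels $Q$ that satisfy (1) and have $1/V_T(0)$ bounded in probability. Some procedure attains the limit in Theorem 1(ii), with $\varepsilon=0$, for all these kernels if and only if Assumption 1 holds.*

*(b) Let $\mathcal X$ be infinite. Some procedure attains the limit $\mathcal N(0,\sigma^2(0))$ in all i.i.d. models satisfying (1) if and only if $L$ is unbounded.*

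*In both cases UNA succeeds whenever any procedure does.*

## 5 Main Algorithm: UNA

UNA runs learners $M=2,3,\dots$ on the same data and averages their recommendations.

**Decision Sets:** Let $R_M=[\varepsilon_M,1-\varepsilon_M]\times[-M,M]$. These rectangles increase with $M$. Let $D_M\subset R_M$ be a finite $M^{-5}$-net in the maximum norm.

**Prior:** Fix a countable base of $\mathcal X$, and let $\mathcal P_m$ be the finite partition generated by its first $m$ sets. Define a random map $G:\mathcal X\to D_M$ in three steps.

1. Draw $m\ge1$ with probability $2^{-m}$, and give the cells of $\mathcal P_m$ independent uniform values in $D_M$.
2. Draw $r$ uniformly from $[0,1]$.
3. Independently, each point keeps the value of its cell with probability $1-r$, and otherwise receives a fresh uniform value.

Only the joint law of $G$ at finitely many points is used. Repeated covariates receive the same value.

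**Learners:** After period $t$, learner $M$ estimates the loss of each $d=(p,c)\in R_M$ by

$$\hat\ell_{t,M}(d)=\sum_{k=0}^1\frac1{p_k}\times\begin{cases}\dfrac{\mathbb 1[A_t=k]}{\pi_t(k)}\big([Y_t]_M-c\big)^2&\text{if }\pi_t(k)\ge M^{-6},\\[2ex]\big([c_t]_M-c\big)^2&\text{if }\pi_t(k)<M^{-6}.\end{cases}$$

The second line imputes the outcome of a rarely assigned treatment by the offset that the design used. It keeps $\hat\ell_{t,M}$ in $[0,8M^9]$, however small $\pi_t(k)$ becomes. The learner recommends

$$d_{t,M}=\frac{\mathbb E_G[G(X_t)\,w_t(G)]}{\mathbb E_G[w_t(G)]},\qquad w_t(G)=\exp\Big(-M^{-19}\sum_{s<t}\hat\ell_{s,M}\big(G(X_s)\big)\Big).$$

**Aggregation:** Divide time into blocks $N\le t<2N$ for $N=1,2,4,\dots$, and let $M_N=1+\lfloor N^{1/16}\rfloor$. In block $N$, the decision $d_t$ is the average of $d_{t,2},\dots,d_{t,M_N}$ with weights proportional to

$$\exp\Big(-N^{-3/4}\sum_{N\le s<t}\tilde\ell_s(d_{s,M})\Big),\qquad\text{where}\quad\tilde\ell_s(p,c)=\frac{([Y_s]_{M_N}-c)^2}{p_{A_s}\,\pi_s(A_s)}.$$

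Thus $d_t\in R_{M_N}$. The aggregation weights restart in each block, whereas each learner uses the whole history.

## 6 Conclusion

We identified the covariate processes and the moment conditions under which an adaptive experiment can attain the efficiency bound for all measurable outcome models, and we gave one design that does so. The guarantees are asymptotic for each fixed law. The exponents in UNA were chosen to keep the proofs short, and we make no claim about its performance at practical sample sizes. Asymptotic normality without Assumption 3 is not established here.

## A Preliminaries

**Proposition 1** (Exponential Weights; see Cesa-Bianchi & Lugosi, 2006, Section 2.2)**.** Let $l_1,\dots,l_n$ be convex functions from a convex set to $[0,B]$. Let finitely many advisers $i$, with prior probabilities $\mu(i)$, recommend points $d_t^i$. Let $d_t$ be the average of these points with weights proportional to $\mu(i)\exp(-\eta\sum_{s<t}l_s(d_s^i))$. Then, for every $i$,

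$$\sum_{t\le n}l_t(d_t)\le\sum_{t\le n}l_t(d_t^i)+\frac{\log(1/\mu(i))}{\eta}+\frac{\eta B^2n}{8}.$$

*Proof.* By Hoeffding's lemma and convexity, the logarithm of the total weight changes by at most $-\eta l_t(d_t)+\eta^2B^2/8$ in period $t$. The total weight starts at one and ends at least as large as the weight of adviser $i$. □

**Proposition 2** (Martingale Central Limit Theorem; Hall & Heyde, 1980, Corollary 3.1)**.** For each $T$, let $(\zeta_{T,t})_{t\le T}$ be square-integrable martingale differences for a filtration $(\mathcal F_t)$. Suppose that $\sum_t\mathbb E[\zeta_{T,t}^2\mid\mathcal F_{t-1}]\xrightarrow{p}s^2$ for a constant $s^2$. Suppose also that $\sum_t\mathbb E[\zeta_{T,t}^2\mathbb 1[|\zeta_{T,t}|>\delta]\mid\mathcal F_{t-1}]\xrightarrow{p}0$ for every $\delta>0$. Then $\sum_t\zeta_{T,t}\xrightarrow{d}\mathcal N(0,s^2)$.

**Lemma 1** (Information Bound, after Bahadur, 1964)**.** *Let $T$ range over an infinite set of integers, and let the laws $P_{T,\vartheta}$ depend measurably on $\vartheta$ in a bounded open interval $I$. Let $\psi$ be continuously differentiable, and let $V$ be continuous and positive. Suppose that $\sqrt T(\hat\theta_T-\psi(\vartheta))\xrightarrow{d}\mathcal N(0,V(\vartheta))$ under $P_{T,\vartheta}$ for every $\vartheta$. Then, for almost every $\vartheta$,*

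$$\limsup_T\ 2\,\mathrm{KL}\big(P_{T,\vartheta}\,\|\,P_{T,\vartheta+T^{-1/2}}\big)\ge\psi'(\vartheta)^2/V(\vartheta).$$

*Proof.* Let $\delta_T(\vartheta)$ be the Lévy distance between the law of $\sqrt T(\hat\theta_T-\psi(\vartheta))$ and its limit, and put $\delta_T=0$ outside $I$. By bounded convergence,
$$\int_I\delta_T(\vartheta+T^{-1/2})\,d\vartheta\le\int_I\delta_T(\vartheta)\,d\vartheta\to0.$$
Hence, along a subsequence, $\delta_T(\vartheta+T^{-1/2})\to0$ for almost every $\vartheta$.

For such $\vartheta$, the statistic $\sqrt T(\hat\theta_T-\psi(\vartheta))$ has limits $\mathcal N(0,V(\vartheta))$ and $\mathcal N(\psi'(\vartheta),V(\vartheta))$ under the two laws. The claim follows from the data processing inequality and the joint lower semicontinuity of KL under weak convergence. □

## B Proof of Theorem 1 and Corollary 1

We use inequality (5), which is proved independently in Appendix C. Let $\mathcal H_t=\sigma(\mathbf X,\Omega_t)$. Under Assumption 3, $\mathbb E[h_t\mid\mathcal H_{t-1}]=\theta_0(X_t)$. This proves unbiasedness and shows that $z_t=h_t-\theta_0(X_t)$ are martingale differences.

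### Step 1: Convergence of the Conditional Variance

Since $\pi_t(1)\in[\varepsilon,1-\varepsilon]$, the Cauchy–Schwarz inequality gives

$$\mathbb E[h_t^2\mid\mathcal H_{t-1}]=\sum_{k=0}^1\frac{v^*(k,X_t)+(f^*(k,X_t)-c_t)^2}{\pi_t(k)}\ge u_\varepsilon(X_t)+\theta_0(X_t)^2.$$

Thus $\Delta_t=\mathbb E[z_t^2\mid\mathcal H_{t-1}]-u_\varepsilon(X_t)$ is nonnegative.

Fix $\delta>0$. From a countable dense set of admissible probabilities, choose a measurable $p(x)$ that comes within $\delta$ of the infimum $u_\varepsilon(x)$. Let $c(x)=(1-p(x))f^*(1,x)+p(x)f^*(0,x)$. Points with infinite conditional second moments are almost surely never visited, so the choice there is irrelevant.

Given $\mathbf X$, the expected loss of $g=(p,c)$ in period $t$ is at most $u_\varepsilon(X_t)+\theta_0(X_t)^2+\delta$. Since $\mathbb E[h_t^2]=\mathbb E[\ell(d_t;\mathbf Y_t)]$, inequality (5) yields $\limsup_T T^{-1}\sum_{t\le T}\mathbb E[\Delta_t]\le\delta$. As $\delta$ is arbitrary,

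$$\frac1T\sum_{t=1}^T\Delta_t\to0\quad\text{in }L^1. \tag{3}$$

Orthogonality of martingale differences now gives (i).

### Step 2: Check of the Lindeberg Condition

Let $M=M_N$ for the block containing $T$. Then $M\le2T^{1/16}$, and all decisions up to period $T$ lie in $R_M$. Write $h_t'=h_t\mathbb 1[|Y_t|\le M]$ and $h_t''=h_t-h_t'$. Then

$$|h_t'|\le2M^2\le8T^{1/8},\qquad\frac1T\sum_{t\le T}\mathbb E[(h_t'')^2]\le\frac{4\tau(M)}{\varepsilon_M}\to0. \tag{4}$$

Subtracting conditional means gives $z_t=z_t'+z_t''$, with $|z_t'|\le16T^{1/8}$ and $\sum_t\mathbb E[(z_t'')^2]=o(T)$. For fixed $\delta>0$ and large $T$, the event $|z_t|>\delta\sqrt T$ implies $|z_t|\le2|z_t''|$. Hence

$$\frac1T\sum_{t\le T}\mathbb E\big[z_t^2\,\mathbb 1[|z_t|>\delta\sqrt T]\big]\to0.$$

### Conclusion

The variable $V_T(\varepsilon)$ is $\mathcal H_0$-measurable. Apply Proposition 2 to $z_t/\sqrt{T\max(V_T(\varepsilon),1/T)}$. Its two conditions follow from (3), Step 2, and the boundedness in probability of $1/V_T(\varepsilon)$. This proves (ii).

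By (4), $T^{-1}\sum_t(h_t^2-\mathbb E[h_t^2\mid\mathcal H_{t-1}])\xrightarrow{p}0$: the part due to $h_t'$ has variance $O(T^{-1/2})$, and the rest vanishes in $L^1$. Also $\hat\theta_T^2-(\theta_T^X)^2\xrightarrow{p}0$, by (i) and the boundedness of the average second moments. Together with (3), these facts prove (iii).

In an i.i.d. model, Assumption 1 holds by Remark 1. The variables $h_t-\theta_0$ are martingale differences for $\sigma(\Omega_t)$, with conditional variances $\sigma^2(\varepsilon)+\mathbb E[\Delta_t\mid\Omega_{t-1}]$. By (3), their average tends to $\sigma^2(\varepsilon)$ in $L^1$. Step 2 applies unchanged to this filtration. Proposition 2 and orthogonality give the first two claims of Corollary 1. The third follows from (iii) and the law of large numbers. □

## C Proof of Theorem 2

Let $\mathcal G_t$ be generated by the covariates and potential outcomes of all subjects, together with $A_1,\dots,A_t$. Write

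$$\langle\xi_t\rangle=\frac1T\sum_{t\le T}\mathbb E[\xi_t],\qquad\ell_t=\ell(d_t;\mathbf Y_t).$$

Assumption 2 implies that $\langle Y_t(0)^2+Y_t(1)^2\rangle$ is bounded in $T$.

Given $\mathcal G_{t-1}$, the score $h_t$ has mean $Y_t(1)-Y_t(0)$ and second moment $\ell_t$. Therefore

$$T\,\mathbb E[(\hat\theta_T-\theta_T^Y)^2]=\langle\ell_t\rangle-\big\langle(Y_t(1)-Y_t(0))^2\big\rangle.$$

The same identity holds for the oracle, whose decision is a measurable function $g(X_t)$ by (2). It suffices to prove that

$$\limsup_{T\to\infty}\big\{\langle\ell_t\rangle-\langle\ell(g(X_t);\mathbf Y_t)\rangle\big\}\le0 \tag{5}$$

for every measurable $g:\mathcal X\to([\varepsilon,1-\varepsilon]\cap(0,1))\times\mathbb R$.

We use three elementary bounds. For $d,d'\in R_M$, $y\in\mathbb R^2$, and $y',y''\in[-M,M]^2$,

$$0\le\ell(d;y)-\ell(d;[y]_M)\le\frac4{\varepsilon_M}\sum_ky_k^2\,\mathbb 1[|y_k|>M], \tag{6}$$

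$$|\ell(d;y')-\ell(d;y'')|\le4M^2\sum_k|y_k'-y_k''|, \tag{7}$$

$$|\ell(d;y')-\ell(d';y')|\le6M^4\|d-d'\|_\infty. \tag{8}$$

They follow from $|c|\le M$ and $1/p_k\le1/\varepsilon_M\le M$. For (8), the partial derivatives in $p$ and $c$ are bounded by $4M^4$ and $8M^2\le2M^4$.

### Step 1: Approximation of Measurable Maps

Let $n_T(B)$ be the number of *distinct* points among $X_1,\dots,X_T$ that lie in $B$. Define $\nu(B)=\limsup_T\mathbb E[n_T(B)]/T$. This set function is monotone and finitely subadditive. We claim that

$$B_i\downarrow\emptyset\quad\Longrightarrow\quad\nu(B_i)\to0. \tag{9}$$

Suppose instead that $\nu(B_i)>3\eta$ for all $i$, for some $\eta>0$. Starting from $i_1=1$, choose recursively:

- $T_j>T_{j-1}$ with $\mathbb E[n_{T_j}(B_{i_j})]\ge3\eta T_j$;
- $i_{j+1}>i_j$ with $\mathbb E[n_{T_j}(B_{i_{j+1}})]\le\eta T_j$, using dominated convergence;
- $m_j$ such that $\mathcal P_{m_j}$ separates the distinct points among $X_1,\dots,X_{T_j}$ with probability at least $1-\eta$.

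The sets $B_{i_j}\setminus B_{i_{j+1}}$ are disjoint. Cut the $j$th of them by $\mathcal P_{m_j}$, and add the complement of their union as one more cell. The resulting countable partition has $\mathbb E[K_{T_j}]\ge\eta T_j$ for every $j$. This contradicts Assumption 1 and proves (9).

Consider the Borel sets $B$ for which $\nu(B\triangle B')$ can be made arbitrarily small, with $B'$ a union of cells of some $\mathcal P_m$. These sets form an algebra that contains the base. By (9), the algebra is closed under increasing unions, so it contains all Borel sets.

Consequently, for every measurable $g:\mathcal X\to D_M$ and every $\eta>0$, there is a map $g':\mathcal X\to D_M$, constant on the cells of some $\mathcal P_m$, with $\nu(\{g\ne g'\})\le\eta$.

### Step 2: Prior Mass of a Measurable Map

Take $g,g',m$ as above with $\eta\le1/2$, and let $e=n_T(\{g\ne g'\})$. Let $\mu_T(g)$ be the prior probability that $G(X_t)=g(X_t)$ for all $t\le T$.

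This event occurs if the prior draws $m$ and the cell values of $g'$, redraws exactly the $e$ exceptional points among those observed, and gives these points their values under $g$. Hence

$$\mu_T(g)\ge2^{-m}|D_M|^{-|\mathcal P_m|-e}\int_0^1r^e(1-r)^{T-e}dr=\frac{2^{-m}|D_M|^{-|\mathcal P_m|-e}}{(T+1)\binom Te}.$$

Let $H$ be the binary entropy. Since $\log\binom Te\le TH(e/T)$, Jensen's inequality gives

$$\limsup_T\frac1T\,\mathbb E[\log(1/\mu_T(g))]\le H(\eta)+\eta\log|D_M|.$$

Letting $\eta\to0$, we obtain, for each fixed $M$ and each measurable $g:\mathcal X\to D_M$,

$$\mathbb E[\log(1/\mu_T(g))]=o(T). \tag{10}$$

### Step 3: Comparison with Each Learner

In block $N$, the function $\tilde\ell_t$ is convex on $R_{M_N}$ and takes values between $0$ and $4M_N^4\le64N^{1/4}$. For any $\mathcal G_{t-1}$-measurable decision $d\in R_{M_N}$, its conditional mean is $\ell(d;[\mathbf Y_t]_{M_N})$.

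Apply Proposition 1, take expectations, and use (6). For every $M\le M_N$, summing over any initial segment of the block gives

$$\sum_t\mathbb E\big[\ell_t-\ell(d_{t,M};\mathbf Y_t)\big]\le N^{3/4}(\log M_N+512)+8N\frac{\tau(M_N)}{\varepsilon_{M_N}}=o(N).$$

A fixed learner is absent from only finitely many blocks, and their expected losses are finite. Summing over blocks yields

$$\langle\ell_t\rangle\le\langle\ell(d_{t,M};\mathbf Y_t)\rangle+o(1)\qquad\text{for every fixed }M. \tag{11}$$

Learner $2$ always recommends $p=1/2$ and $|c|\le2$, so its average loss is bounded. By (11), there is a finite $K$ with $\langle\ell_t\rangle\le K^2$ for all $T$. In particular, $\langle\sqrt{\ell_t}\rangle\le K$.

### Step 4: Bias of the Imputation

Fix $M$. For any $\mathcal G_{t-1}$-measurable $d\in R_M$, we have $\mathbb E[\hat\ell_{t,M}(d)\mid\mathcal G_{t-1}]=\ell(d;y_t^\circ)$, where

$$y_{t,k}^\circ=\begin{cases}[Y_t(k)]_M&\text{if }\pi_t(k)\ge M^{-6},\\ [c_t]_M&\text{otherwise.}\end{cases}$$

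At most one treatment falls in the second case. For that treatment, the definition of $\ell_t$ gives

$$(Y_t(k)-c_t)^2\le\pi_t(k)\,\ell_t\le M^{-6}\ell_t.$$

Projection is a contraction, so (7) implies

$$\big|\ell(d;y_t^\circ)-\ell(d;[\mathbf Y_t]_M)\big|\le4\sqrt{\ell_t}/M. \tag{12}$$

Let $g_M:\mathcal X\to D_M$ be measurable. Apply Proposition 1 with $\eta=M^{-19}$ and $B=8M^9$, taking the possible vectors $(G(X_t))_{t\le T}$ as advisers. This gives

$$\sum_{t\le T}\hat\ell_{t,M}(d_{t,M})\le\sum_{t\le T}\hat\ell_{t,M}(g_M(X_t))+M^{19}\log\frac1{\mu_T(g_M)}+\frac{8T}M.$$

Take expectations, and use (10), (12) on both sides, and (6) on the left. We obtain

$$\langle\ell(d_{t,M};\mathbf Y_t)\rangle\le\langle\ell(g_M(X_t);[\mathbf Y_t]_M)\rangle+\frac{8+8K}M+\frac{4\tau(M)}{\varepsilon_M}+o(1). \tag{13}$$

### Conclusion

Given the comparator $g$ in (5), define $g_M$ by projecting $g$ onto $R_M$ and then rounding to $D_M$. Let $\kappa_M=(1-\varepsilon)/(1-\varepsilon_M)$, which decreases to one.

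The projection reduces each $p_k$ by a factor of at most $\kappa_M$, and $|[y_k]_M-[c]_M|\le|y_k-c|$. With (8), this gives

$$\ell(g_M(x);[y]_M)\le\kappa_M\,\ell(g(x);y)+6/M.$$

Combine this with (11) and (13), divide by $\kappa_M$, and use $\langle\ell_t\rangle\le K^2$. The left side of (5) is then at most

$$\Big(1-\frac1{\kappa_M}\Big)K^2+\frac{14+8K}M+\frac{4\tau(M)}{\varepsilon_M}.$$

The constant $K$ does not depend on $M$, so this bound tends to zero as $M\to\infty$. □

## D Proof of Theorem 3

There are a partition $\mathcal C$ and $\eta\in(0,1]$ such that $\mathbb E[K_T(\mathcal C)]\ge\eta T$ for infinitely many $T$. Restrict attention to these $T$, and put $b=\eta/8$.

For labels $s:\mathcal C\to\{0,1\}$ and $|\vartheta|<1/2$, define a kernel $Q_{s,\vartheta}$ on each cell $C$ as follows.

- Treatment $s(C)$ has outcome $\pm1$, with mean $(2s(C)-1)\vartheta$.
- The other treatment has outcome $\pm b$, with equal probabilities.

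For every $s$, we have $\theta_T^X=\vartheta$ and $V_T(0)=V(\vartheta):=(\sqrt{1-\vartheta^2}+b)^2$.

Suppose that the procedure has the standard normal limit under all these kernels. Draw the labels as independent fair bits, independently of $\mathbf X$. Let $P_{T,\vartheta}$ be the joint law of the labels, the covariates, and the data. By bounded convergence, $\sqrt T(\hat\theta_T-\vartheta)\xrightarrow{d}\mathcal N(0,V(\vartheta))$ under $P_{T,\vartheta}$.

Let $N_T$ count the periods in which the assigned treatment equals the label of the current cell. At the first visit to a cell, its label is independent of everything the procedure has seen. Hence

$$\mathbb E_\vartheta[N_T]\le T-\mathbb E[K_T(\mathcal C)]/2\le(1-\eta/2)T.$$

Only these $N_T$ outcomes have laws that depend on $\vartheta$, and each has Fisher information $1/(1-\vartheta^2)$. The chain rule for KL gives

$$2\,\mathrm{KL}\big(P_{T,\vartheta}\,\|\,P_{T,\vartheta+T^{-1/2}}\big)\le\frac{1-\eta/2}{1-\vartheta^2}+o(1).$$

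Lemma 1 therefore requires $(1-\eta/2)\big(1+b/\sqrt{1-\vartheta^2}\big)^2\ge1$ for almost every $\vartheta$. The second factor is at most $1+\eta/3$, so the product is less than one. This is a contradiction. □

## E Proof of Theorem 4

Fix distinct points $x_0,x_1,\dots$ of $\mathcal X$. Throughout, the potential outcomes are conditionally independent given the covariate.

We construct finite models $P^j$ on $\{x_0,\dots,x_j\}$ and increasing sample sizes $T_j$. In $P^0$ both outcomes are fair signs, and $T_0=1$. With $\delta_j=2^{-j}/(10T_{j-1})$, we maintain two properties.

**(a)** From $P^{j-1}$ to $P^j$, each of the following changes by at most $\delta_j$: the law of a subject in total variation; the ATE; and each outcome law (in total variation), mean, and variance at $x_0,\dots,x_{j-1}$.

**(b)** Under $P^j$, both means at $x_j$ are at most $0.1$ in absolute value, and both variances lie in $[0.99,1.01]$.

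Since $\sum_j\delta_j\le0.1$, every $P^j$ has $|f^*|\le0.2$ and $0.89\le v^*\le1.11$.

### Step 1: Efficiency Forces a Small Allocation

Let $\rho=\delta_j/4$ and $b=\rho/(144j^3)$. Add $x_j$ to $P^{j-1}$ with mass $\rho$, scaling the other masses by $1-\rho$. At $x_j$, let $Y(0)=\pm1$ and $Y(1)=\pm b$ with equal probabilities. In this step, $f^*$, $v^*$, and $\theta_0$ refer to this model. Put

$$\lambda(x)=\sqrt{v^*(1,x)}+\sqrt{v^*(0,x)}\quad(x\ne x_j),\qquad\lambda(x_j)=1,$$

$$\Lambda=\mathbb E[\lambda(X)^2]+\mathrm{Var}(\theta_0(X)).$$

For small $|\vartheta|$, define a finite model $P_\vartheta$ as follows. Multiply the mass of each $x$ by $1+\vartheta(\theta_0(x)-\theta_0)$. For $(k,x)\ne(1,x_j)$, multiply the conditional probability of outcome $y$ by

$$1+\vartheta(2k-1)\lambda(x)\frac{y-f^*(k,x)}{\sqrt{v^*(k,x)}}.$$

This adds $\vartheta\lambda(x)^2$ to the conditional effect at every $x$. The ATE $\psi(\vartheta)$ and the efficiency bound $V(\vartheta)$ of $P_\vartheta$ therefore satisfy

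$$\psi'(\vartheta)=\Lambda+O(|\vartheta|),\qquad V(\vartheta)=\Lambda+\rho(2b+b^2)+O(|\vartheta|).$$

The implied constants here and below may depend on the stage $j$, but not on $T$.

Let $N_T$ count the periods with $(A_t,X_t)=(1,x_j)$. At $\vartheta=0$, a covariate has Fisher information $\mathrm{Var}(\theta_0(X))$. An outcome at $(k,x)$ has information $\lambda(x)^2$, except at $(1,x_j)$, where it has none. By the chain rule, the laws of the experiment satisfy

$$2\,\mathrm{KL}\big(P_{T,\vartheta}\,\|\,P_{T,\vartheta+T^{-1/2}}\big)=\Lambda-\mathbb E_\vartheta[N_T]/T+O(|\vartheta|)+o(1).$$

Lemma 1 and the inequality $\Lambda^2/(\Lambda+3\rho b)\ge\Lambda-3\rho b$ give, for almost every small $\vartheta$,

$$\liminf_T\mathbb E_\vartheta[N_T]/T\le3\rho b+O(|\vartheta|).$$

Fix such a $\vartheta$, small enough that:

- the right side is below $4\rho b$;
- the mass of $x_j$ lies in $[\rho/2,2\rho]$, and $|\vartheta|\le0.1$;
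- the tilt changes each quantity in (a) by at most $\delta_j/4$.

Then $V(\vartheta)<5$. By the assumed normal limit and Chebyshev's inequality for that limit, there are arbitrarily large $T$ with

$$\mathbb E_\vartheta[N_T]\le4\rho bT,\qquad\mathbb P_\vartheta\big(\sqrt T|\hat\theta_T-\psi(\vartheta)|>j\big)\le5/j^2.$$

### Step 2: Insertion of a Rare Outcome

Choose such a $T=T_j>T_{j-1}$, large enough that $q=1/(4j\rho bT_j)\le0.01$. Obtain $P^j$ from $P_\vartheta$ by replacing the outcome at $(1,x_j)$ with $q^{-1/2}$ with probability $q$.

This outcome now has mean $\sqrt q$ and variance $1+(1-q)b^2-q$. The other outcome at $x_j$ has mean $-\vartheta$ and variance $1-\vartheta^2$. Thus (b) holds. Adding $x_j$ and inserting the rare outcome each change the subject law and the ATE by at most $\rho$, so (a) holds as well.

Couple the experiments under $P_\vartheta$ and $P^j$ until the first replacement. They differ by period $T_j$ with probability at most $q\,\mathbb E_\vartheta[N_{T_j}]\le1/j$. Their ATEs, however, differ by at least $\rho\sqrt q/2=3j/\sqrt{T_j}$. Hence, under $P^j$,

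$$\mathbb P\big(\sqrt{T_j}\,|\hat\theta_{T_j}-\theta_0(P^j)|\ge2j\big)\ge1-5/j^2-1/j.$$

### Conclusion

By (a), the models $P^j$ converge in total variation to an i.i.d. model $P$. After stage $j$, the outcome laws at $x_j$ keep their finite supports, so their means and variances converge too. Thus $P$ has $|f^*|\le1$ and $1/2\le v^*\le2$. Bounded convergence gives $\theta_0(P^j)\to\theta_0(P)$.

Since $\sum_{i>j}\delta_i\le2^{-j}/T_j$, the experiments of length $T_j$ under $P$ and $P^j$ differ by at most $2^{-j}$ in total variation. Their ATEs differ by at most $1/T_j$. Therefore, under $P$,

$$\mathbb P\big(\sqrt{T_j}\,|\hat\theta_{T_j}-\theta_0(P)|\ge j\big)\ge1-5/j^2-1/j-2^{-j}\to1.\qquad\square$$
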